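# Exact Group Quotas in Budgeted Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies submodular maximization when a budget and lower and upper quotas on disjoint groups must all be met exactly. Such constraints arise when training examples, sensors or recommendations have different prices and every group must be represented. Li, Xu, Yang and Zhang (2025) left open whether any non-trivial approximation exists for an unrestricted number of groups. For monotone objectives we obtain the optimal ratio $1-1/e-\varepsilon$. For non-monotone objectives, let $r$ be the smallest number such that some random feasible set contains every item with probability at most $r$. We obtain $(1-r)/(6-2r)-\varepsilon$ for arbitrary costs and $(1-r)/4-\varepsilon$ for small costs, and we prove that the latter ratio is optimal. The algorithm develops the idea of Tang and Yuan (2022) of holding back half of the capacity and preparing several completions that share few items. The monotone result extends to the bases of any matroid.

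## 1. Introduction

Many selection tasks in machine learning have submodular objectives. Examples include choosing points to label, summarizing a corpus and placing sensors. Two requirements often come together in these tasks: the total price must stay within a budget, and each group of items must receive neither too few nor too many selections. Formally, a set $V$ is partitioned into groups $V_1,\dots,V_m$. We seek a valuable set $S$ with $c(S)\le B$ and $\ell_i\le|S\cap V_i|\le u_i$ for every $i$.

Li et al. (2025) studied this problem for monotone objectives. They obtained a constant ratio when $m$ is constant. They also obtained $1-1/e-\varepsilon$ when either the budget or the quotas need only hold in expectation. They left open whether any non-trivial ratio is possible without these concessions.

**Additional notes on the approach.** Lower quotas force us to select items that may destroy value. Tang and Yuan (2022) face this difficulty in a model without prices. Their greedy phase uses at most half of each group, so its output $A$ has two disjoint completions $X$ and $Y$. Since $f(A\cup X)+f(A\cup Y)\ge f(A)$, one of the completions keeps half of the value.

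Under a budget, the cheapest completion may be the only one we can still afford. We therefore prepare the completions first, as a list of feasible sets in which no item is too frequent. We then form a fractional solution that gives half of its weight to one completion and spends the other half on value. For small costs, no efficient algorithm does better than this split.

### 1.1. Our Contributions

Table 1 summarizes the results. Every algorithm returns a feasible set with probability one, and the ratios hold in expectation.

- For monotone objectives we obtain $1-1/e-\varepsilon$ for any number of groups. This answers the question of Li et al. with the best possible constant.
- For non-monotone objectives we obtain $(1-r)/(6-2r)-\varepsilon$. This improves to $(1-r)/4-\varepsilon$ when each cost is small relative to the budget left by a cheapest feasible set. We know of no earlier guarantee for non-monotone objectives that meets both kinds of constraint exactly.
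- Beating $(1-r)/4$ requires exponentially many queries, even with two groups and small costs. Without a budget, $0.401(1-r)$ is achievable (El Halabi et al. 2024), so the budget makes the problem strictly harder.
- We extend the monotone result to budgeted matroid bases. This covers a global cardinality constraint and group equality.

| Setting | Ratio | Upper bound | Section |
|---|---|---|---|
| non-monotone | $\frac{1-r}{6-2r}-\varepsilon$ | $\frac{1-r}{4}$ | 3.2, 4 |
| non-monotone, small costs | $\frac{1-r}{4}-\varepsilon$ | $\frac{1-r}{4}$ | 3.3, 4 |
| monotone | $1-1/e-\varepsilon$ | $1-1/e$ (known) | 3.4 |
| monotone, matroid bases | $1-1/e-\varepsilon$ | $1-1/e$ (known) | 5 |

*Table 1. Results for $0<r<1$; the monotone rows hold for all $r$. The first row is not known to be tight. Its gap is a factor of at most $3/2$, which tends to $1$ as $r\to1$.*

### 1.2. Additional Related Works

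Celis et al. (2018) and El Halabi et al. (2020) study quotas together with a cardinality constraint. El Halabi et al. (2024) and Mahabadi et al. (2026) combine quotas with a matroid and, in the general case, relax the quotas. Chekuri et al. (2026) relate the exact matroid problem to submodular orienteering. Our parameter $r$ is the one-sided form of the parameter of El Halabi et al. (2024). Mizrachi et al. (2019) handle constantly many packing and covering constraints, with a small violation of the latter.

We next record the techniques that we borrow.

- Enumerating a few items and scaling down before rounding follows Kulik et al. (2013) and Chekuri et al. (2010). Their feasible families for budgeted maximization are down-closed, and ours is not.
- The Frank–Wolfe process is that of Du (2022) and Mualem and Feldman (2023), who obtain $(1-r)/4$ for continuous optimization over convex sets.
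- Our hard instance realizes that of Mualem and Feldman with quotas and one budget, using the symmetry-gap method of Vondrák (2013).

The new ingredients are a rounding lemma that meets all constraints for non-monotone objectives (Lemma 3) and the treatment of large costs (Lemma 4 and Theorem 1).

## 2. Preliminaries and Problem Statement

### 2.1. The problem

We are given a value oracle for a non-negative submodular function $f$ on $V$, costs $c_e\ge0$, a budget $B$, and integers $0\le\ell_i\le u_i\le|V_i|$.

> **P.0** $\quad\max f(S)$ **subject to** $c(S)\le B$ and $\ell_i\le|S\cap V_i|\le u_i$ for all $i\in[m]$.

We assume that a feasible set exists. Let $O$ be optimal and write $OPT=f(O)$. Define
$$r=\min_P\ \max_{e\in V}\Pr[e\in P],$$
where $P$ ranges over random feasible sets. Without a budget, $r=\max_i\ell_i/|V_i|$. If two disjoint feasible sets exist, then $r\le1/2$.

### 2.2. A normal form

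Add to group $i$ exactly $u_i-\ell_i$ dummy items, which cost nothing and are ignored by $f$. Call the enlarged groups $N_i$ and their union $N$, and let $n=|N|\ge 2$. A *base* contains exactly $u_i$ items of each $N_i$. Feasible sets of P.0 correspond to bases of cost at most $B$, and we regard $O$ as such a base.

Let $Z$ consist of the $u_i$ cheapest items of each $N_i$, and let $D=B-c(Z)$. Let $\lambda_i$ be the largest cost in $Z\cap N_i$, or $0$ if this set is empty. Give $e\in N_i$ the *weight* $w_e=|c_e-\lambda_i|$. Relative to $Z$, a base $X$ adds and removes equally many items in each group. Hence $c(X)-c(Z)=w(X\triangle Z)$, and
$$X\text{ is feasible}\iff w(X\triangle Z)\le D.\tag{1}$$

### 2.3. Known tools

Let $F$ be the multilinear extension of $f$. We use subadditivity, $f(S\cup T)\le f(S)+f(T)$, and three standard facts.

**Fact 1** (Calinescu et al. 2011). *$F$ is concave along every direction whose entries all have the same sign.*

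Fact 1 has two consequences for $x,y\in[0,1]^N$ and $s\in[0,1]$:
$$\langle\nabla F(x),y-x\rangle\ge F(x\vee y)+F(x\wedge y)-2F(x),\tag{2}$$
$$F(sx+(1-s)y)\ge s^2F(x).\tag{3}$$
For (2), apply Fact 1 to the positive and negative parts of $y-x$. For (3), move a fraction $1-s$ along each of these parts in turn. By concavity and non-negativity, each move keeps a fraction $s$ of the value.

**Fact 2** (Lovász 1983). *If a random set $R$ has marginals $p_e$, then $\mathbb E f(R)\ge\int_0^1f(\{e:p_e\ge\theta\})\,d\theta$. In particular, if $R$ always contains $S$ and contains each other item with probability at most $p$, then $\mathbb Ef(R)\ge(1-p)f(S)$.*

The inequality for two disjoint completions is the case $p=1/2$.

**Fact 3** (Chekuri et al. 2010). *Given $x$ in a matroid base polytope, swap rounding returns a random base $X$ with $\mathbb E\mathbf 1_X=x$, pairwise negatively correlated coordinates, and $\mathbb Ef(X)\ge F(x)$. If $f$ is monotone, $f(\emptyset)=0$, and all marginals are at most $\mu$, then*
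$$\Pr[f(X)\le(1-\eta)F(x)]\le\exp(-\eta^2F(x)/(8\mu)).$$

### 2.4. Two Examples

*Example 1: Data acquisition.* Items are unlabeled examples, costs are annotation prices, and groups are populations. The facility-location utility $\sum_v\max_{e\in S}s_{ve}$, with similarities $s_{ve}\ge0$, is monotone submodular.

*Example 2: Sensor placement.* Items are sites, costs are installation prices, and groups are districts. The mutual information between observed and unobserved sites is submodular but not monotone.

## 3. Submodular Maximization with Quotas and a Budget

Fix $\varepsilon\in(0,1)$ and set
$$\eta=1/\lceil11/\varepsilon\rceil,\qquad K=2/\eta^3,\qquad L=2K,\qquad\delta=\eta/(8(n+1)^4).$$

### 3.1. Algorithm Design

Large weights prevent the cost of a rounded solution from concentrating. We deal with them by paying in advance for the part of each weight above a threshold $\tau$. Call $e$ *heavy* if $w_e>\tau$, and put
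$$h(X)=\sum_{e\in X\triangle Z}(w_e-\tau)^+,\qquad d(x)=\sum_{e\in N}\min\{w_e,\tau\}\,|x_e-\mathbf 1_Z(e)|.$$
The function $d$ is affine on $[0,1]^N$. Writing $d(X)=d(\mathbf 1_X)$, we have $w(X\triangle Z)=d(X)+h(X)$.

**Definition 1.** Let $A$ be a feasible base, let $\tau\ge0$, and let $W=D-h(A)$. The *region* $Q(A,\tau)$ consists of all $x\in[0,1]^N$ such that

1. $x(N_i)=u_i$ for every $i$;
2. $x_e=\mathbf 1_Z(e)$ for every heavy $e\notin A\triangle Z$;
3. $d(x)\le W$.

The region is *admissible* if $W\ge K\tau$.

The algorithm has three phases.

1. **Prepare completions.** Compute feasible bases $P_1,\dots,P_T$ such that every item of $V$ lies in at most $(r+\eta)T$ of them. Put $P_0=Z$. Call a feasible base $A$ an *anchor* if $|A\setminus P_j|\le L$ for some $j\ge0$.

2. **Ascend.** Consider every anchor $A$, every $\tau\in\{w_e:e\in N\}$ for which $Q(A,\tau)$ is admissible, and every $G\subseteq N$ with $|G|\le L/\eta$. Let
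$$Q_G=\{x\in Q(A,\tau):x_e=1\text{ for all }e\in G\},$$
and skip this choice if $Q_G$ is empty. Start at $x_0=\mathbf 1_A$ if $G=\emptyset$, and anywhere in $Q_G$ otherwise. Repeat
$$x_{t+1}=(1-\delta)x_t+\delta v_t,$$
where $v_t\in Q_G$ maximizes the inner product with a sampled estimate of $\nabla F(x_t)$. Stop when $(1-\delta)^t\le\eta$.

3. **Round.** For every iterate $x$ of every run, apply swap rounding to $(1-\eta)x+\eta\mathbf 1_Z$. Let $\mathsf{Round}(x)$ be the result if it is feasible, and $Z$ otherwise. Return the best set $A^{\sf final}$ among these sets and the anchors.

### 3.2. Performance Analysis

The output is feasible by construction. We first record that integral points of a region are feasible and that Phase 1 is efficient. All proofs are in the appendix.

**Lemma 1.** *$Q(A,\tau)$ contains $\mathbf 1_A$ and $\mathbf 1_Z$, and each of its integral points is a feasible base.*

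**Lemma 2.** *Phase 1 can be carried out in time $\mathrm{poly}(n,1/\eta)$, with $T=O(\eta^{-2}\log n)$.*

The rest of the analysis has three steps. Rounding loses almost nothing in an admissible region (Lemma 3). After a bounded number of changes, $O$ shares an admissible region with any given completion (Lemma 4). In that region, the ascent recovers a quarter of the value of their union (Lemma 5(a)). If the changes destroy much of the value of $O$, a run that fixes the affected items does well instead (Lemma 5(b)).

**Lemma 3.** *If $x$ lies in an admissible region, then $F(x)\le2\,OPT$ and*
$$\mathbb Ef(\mathsf{Round}(x))\ge F(x)-6\eta\,OPT.$$

**Lemma 4.**

*(a) If $|O\setminus Z|\ge L$, then $\mathbf 1_O$ lies in an admissible region $Q(A,\tau)$ with $|A\setminus Z|\le L$.*

*(b) Let $P$ be a feasible base with $|O\setminus P|\ge L$. There are a feasible base $P'$ with $|P'\setminus P|\le L$, an admissible region $Q(P',\tau)$, and an integral point $\mathbf 1_{O'}$ of this region, such that $O'\cup P'$ arises from $O\cup P$ by deleting at most $L$ items.*

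*In both parts, $\tau$ is the weight of some item.*

**Lemma 5.** *With polynomially many samples per step, the following holds with probability at least $1-\eta$, simultaneously for all runs and all integral points $\mathbf 1_S\in Q_G$.*

*(a) If $G=\emptyset$, some iterate $x$ has $F(x)\ge\frac14f(A\cup S)-2\eta\,OPT$.*

*(b) The last iterate $x$ has $F(x)\ge\frac12\big(f(S)-f(S\setminus G)\big)-2\eta\,OPT$.*

These lemmas give the main theorem of this section.

**Theorem 1.** *The algorithm runs in time $n^{O(1/\varepsilon^4)}$, always returns a feasible set, and satisfies*
$$\mathbb Ef(A^{\sf final})\ge\Big(\frac{1-r}{6-2r}-\varepsilon\Big)OPT.$$

For example, the ratio is at least $1/10-\varepsilon$ whenever two disjoint feasible sets exist.

### 3.3. Solving the Case when Costs Are Small

If every cost is at most $D/K$, no enumeration is needed. We use only the anchors $P_1,\dots,P_T$, the threshold $\tau=\max_ew_e$, and $G=\emptyset$.

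**Theorem 2.** *If $\max_ec_e\le D/K$, this version runs in time $\mathrm{poly}(n,1/\varepsilon)$ and has ratio $(1-r)/4-\varepsilon$.*

### 3.4. Enhanced Results for the Monotone Case

If $f$ is monotone, completions do no harm and we omit Phase 1. We use the anchors with $|A\setminus Z|\le L$. In each admissible region we run continuous greedy (Calinescu et al. 2011) in place of the ascent, and we round its final point as before.

**Theorem 3.** *For monotone $f$, arbitrary costs and any number of groups, this algorithm runs in time $n^{O(1/\varepsilon^3)}$, always returns a feasible set, and has ratio $1-1/e-\varepsilon$.*

The constant is optimal already under a cardinality constraint (Nemhauser and Wolsey 1978, Feige 1998).

## 4. Hardness of the Non-monotone Case

In the hard instance, the budget can buy useful items, or it can pay to replace harmful fillers by neutral items. Each useful item is harmed by only one hidden block of fillers. The optimum replaces that block alone. An algorithm that cannot find the block must replace fillers blindly, and its best option is to spend half of the budget on each purpose.

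**Theorem 4.** *Fix a rational $r\in(0,1)$ and constants $\varepsilon,\kappa>0$. Any randomized algorithm for P.0 with ratio $(1-r)/4+\varepsilon$ on instances with parameter $r$ makes $2^{\Omega(n)}$ value queries. This holds even with two groups and all costs at most $\kappa D$.*

## 5. Extension: Matroid Bases and a Global Cardinality Constraint

> **P.1** $\quad\max f(S)$ **subject to** $c(S)\le B$ and $S$ is a base of a given matroid.

For monotone $f$, a short separate argument solves this more general problem. The cost of a base in excess of the minimum is non-negative, so Markov's inequality gives a constant chance of meeting the budget. The tail bound in Fact 3 shows that low value is less likely than that.

**Theorem 5.** *For monotone $f$ and fixed $\varepsilon>0$, feasible instances of P.1 admit a polynomial-time algorithm that always returns a feasible base and has ratio $1-1/e-\varepsilon$.*

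The sets of a given size that meet the quotas, if any exist, are the bases of a matroid (El Halabi et al. 2020). Enumerating the size therefore allows a global cardinality constraint in P.0. Enumerating also the smallest group count $z$, with quotas $[z,z+\alpha]$, handles the group equality constraint of Tang and Yuan together with a budget.

## 6. Discussion on Further Constraints

A second exact budget makes feasibility NP-hard. Given a Partition instance $a_1,\dots,a_m$, let group $i$ contain two items with cost vectors $(a_i,0)$ and $(0,a_i)$. Require one item per group, and set both budgets to $\sum_ia_i/2$.

We have not determined the optimal non-monotone ratio for arbitrary costs. For rational $r\in(0,1)$ it lies between $(1-r)/(6-2r)$ and $(1-r)/4$. Our algorithms also compare many candidate sets, so they give no guarantee when selections are adaptive and irrevocable.

## Appendix. Missing Proofs

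### A.1. Proof of Lemma 1

By (1), $d(A)\le D-h(A)=W$. Hence $W\ge0$, and both $\mathbf 1_A$ and $\mathbf 1_Z$ lie in the region.

Let $\mathbf 1_X$ be an integral point of the region. Every heavy item of $X\triangle Z$ lies in $A\triangle Z$, so $h(X)\le h(A)$. Thus $w(X\triangle Z)\le W+h(A)=D$. ∎

### A.2. Proof of Lemma 2

We use the standard multiplicative weights method. Let $\zeta=\eta/8$ and $T=\lceil\zeta^{-2}\ln n\rceil$. In round $j$, give each $e\in V$ the score $(1+\zeta)^{n_e}$, where $n_e$ counts the sets among $P_1,\dots,P_{j-1}$ that contain $e$. Normalize the scores to a probability vector $p$. By the definition of $r$, some feasible set $P$ has $p(P)\le r$.

Round $p$ down to multiples of $\eta/(2n)$. A dynamic program finds a feasible base $P_j$ of minimum rounded score. It scans the items group by group, and stores the least cost for each count in the current group and each total rounded score. Then $p(P_j)\le r+\eta/2$.

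In each round, the sum of the scores grows by a factor of at most $1+\zeta(r+\eta/2)$. The final counts therefore satisfy
$$(1+\zeta)^{n_e}\le n\exp\big(\zeta T(r+\eta/2)\big).$$
Since $\ln(1+\zeta)\ge\zeta/(1+\zeta)$, we obtain $n_e/T\le(1+\zeta)(r+\eta/2+\zeta)\le r+\eta$. ∎

### A.3. Proof of Lemma 3

Put $\Lambda=d/W$. If $W=0$, then $\tau=0$ and $d\equiv0$, and we put $\Lambda\equiv0$. Let $\mathcal B$ be the family of bases that satisfy condition 2 of Definition 1. By Lemma 1, each $X\in\mathcal B$ with $\Lambda(X)\le1$ is feasible.

Infeasible bases may be worth much more than $OPT$, so it is not enough to show that they are rare. We control their values through
$$\Gamma=\max_{X\in\mathcal B}\frac{f(X)}{\max\{1,\Lambda(X)\}^2}.$$

Let $y$ satisfy conditions 1 and 2, with $\Lambda(y)\le1-\eta$. Swap rounding turns $y$ into a random $X\in\mathcal B$. Split $d(X)$ into its sums over $Z$ and over $N\setminus Z$. By negative correlation, each sum has variance at most $\tau$ times its mean. Hence $\operatorname{Var}d(X)\le2\tau W$, and admissibility gives $\operatorname{Var}\Lambda(X)\le2/K=\eta^3$.

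If $\Lambda(X)>1$, then $\Lambda(X)-\mathbb E\Lambda(X)\ge\eta\Lambda(X)$. It follows that
$$\mathbb E\big[\Lambda(X)^2\,\mathbf 1\{\Lambda(X)>1\}\big]\le\eta^{-2}\operatorname{Var}\Lambda(X)\le\eta.$$
Together with $\mathbb Ef(X)\ge F(y)$, this gives
$$OPT\ \ge\ \mathbb E\big[f(X)\,\mathbf 1\{\Lambda(X)\le1\}\big]\ \ge\ F(y)-\eta\Gamma.\tag{4}$$

We first use (4) to bound $\Gamma$. Let $X^*$ attain $\Gamma$, and put
$$s=\frac{1-\eta}{\max\{1,\Lambda(X^*)\}},\qquad y=s\mathbf 1_{X^*}+(1-s)\mathbf 1_Z.$$
Then $\Lambda(y)\le1-\eta$, and (3) gives $F(y)\ge(1-\eta)^2\Gamma$. By (4), $(1-3\eta)\Gamma\le OPT$. Since $\eta\le1/6$, we get $\Gamma\le2\,OPT$.

Now take $y=(1-\eta)x+\eta\mathbf 1_Z$. By (3) and (4),
$$OPT\ge\mathbb Ef(\mathsf{Round}(x))\ge(1-\eta)^2F(x)-2\eta\,OPT.$$
For $\eta\le1/6$, the outer inequality gives $F(x)\le2\,OPT$. The right side is then at least $F(x)-6\eta\,OPT$. ∎

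### A.4. Proof of Lemma 4

In part (a), let $P=Z$. Pair the items of $O\setminus P$ with those of $P\setminus O$ within each group. The weight of a pair is the larger of its two weights. Mark the $L$ pairs of largest weight, and let $\tau$ be the smallest weight of a marked pair. Unmarked pairs then contain no heavy item.

Each marked pair contains an item of weight at least $\tau$. That item lies in $O\triangle P$, and hence in exactly one of $O\triangle Z$ and $P\triangle Z$. Therefore
$$d(O)+d(P)\ge L\tau=2K\tau.\tag{5}$$

*(a)* Obtain $A$ from $Z$ by performing the marked exchanges. Since $A\triangle Z\subseteq O\triangle Z$, the base $A$ is feasible. These two sets contain the same heavy items, so $W=D-h(O)\ge d(O)$ and $\mathbf 1_O\in Q(A,\tau)$. As $d(Z)=0$, admissibility follows from (5).

*(b)* Choose a cheapest item in each marked pair. Obtain $O'$ and $P'$ by letting both $O$ and $P$ use the chosen item of each marked pair. Neither cost increases, so both bases are feasible. Also $|P'\setminus P|\le L$, and $O'\cup P'$ is $O\cup P$ without the $L$ unchosen items.

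The bases $O'$ and $P'$ agree on all heavy items, so $h(O')=h(P')$. Hence $d(O')\le D-h(P')=W$, and $\mathbf 1_{O'}\in Q(P',\tau)$.

It remains to prove admissibility. For $e\in N_i$ put
$$g_e=(c_e-\lambda_i-\tau)^+-(\lambda_i-c_e-\tau)^+.$$
Then $h(X)=g(X)-g(Z)$ for every base $X$. Within a group, $g_e$ is non-decreasing in $c_e$. Thus $h(P')\le h(P)$ and $h(P')=h(O')\le h(O)$. Consequently $W\ge D-h(P)\ge d(P)$ and $W\ge D-h(O)\ge d(O)$. By (5), $W\ge K\tau$. ∎

### A.5. Proof of Lemma 5

*Accuracy.* We must bound the sampled values in terms of $OPT$. Let $Q=Q(A,\tau)$, and let $U$ be the set of coordinates that are not constant on $Q$. All points of $Q$ agree with $\mathbf 1_Z$ outside $U$.

Let $e\in U$. By condition 1, its group contains some $e'\in U$ such that exactly one of $e,e'$ lies in $Z$. The base $Z\triangle\{e,e'\}$ lies in $Q$, because $2\tau\le W$. Let $x^\circ\in Q$ be the average of $\mathbf 1_Z$ and these $|U|$ bases. Its coordinates in $U$ lie in $[\frac1{n+1},\frac n{n+1}]$.

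If a set $R$ agrees with $Z$ outside $U$, then $x^\circ=\frac1{n+1}\mathbf 1_R+\frac n{n+1}y$ for some $y\in[0,1]^N$. By (3) and Lemma 3,
$$f(R)\le H:=2(n+1)^2\,OPT.$$
On the face of the cube spanned by these sets, the first and second partial derivatives in $U$ are therefore bounded by $H$ and $2H$. Only these derivatives affect the run.

By Hoeffding's inequality and a union bound, polynomially many samples make every estimated derivative in $U$ accurate to $\eta\,OPT/(4n)$, with total failure probability at most $\eta$. Assume that this event occurs.

*One step.* We use Taylor's formula, the choice of $v_t$, and (2). There are three errors:

- the Taylor remainder, at most $\delta^2n^2H$;
- the estimation error, at most $\delta\eta\,OPT/4$;
- the error from replacing $1-2\delta$ by $(1-\delta)^2$, at most $2\delta^2OPT$.

Each is at most $\delta\eta\,OPT/4$. Hence
$$F(x_{t+1})\ge(1-\delta)^2F(x_t)+\delta\big(F(x_t\vee\mathbf 1_S)+F(x_t\wedge\mathbf 1_S)\big)-\delta\eta\,OPT.\tag{6}$$
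Write $\sigma_t=(1-\delta)^t$.

*(a)* Let $\gamma=f(A\cup S)-f(A)$. If $\gamma\le0$, then $x_0$ suffices, so assume $\gamma>0$. By subadditivity, $f(S\cup A')\ge\gamma$ for every $A'\subseteq A$.

The coordinates of $x_t$ outside $A$ are at most $1-\sigma_t$. Draw a random set from $x_t$, condition on its intersection with $A$, and apply Fact 2. This gives $F(x_t\vee\mathbf 1_S)\ge\sigma_t\gamma$. Since
$$\sigma_{t+1}(1-\sigma_{t+1})\le(1-\delta)^2\sigma_t(1-\sigma_t)+\delta\sigma_t,$$
induction on (6) yields
$$F(x_t)\ge\sigma_t^2f(A)+\sigma_t(1-\sigma_t)\gamma-\eta\,OPT.$$

Take the first $t$ with $\sigma_t\le1/2$. The first two terms sum to at least $\sigma_t^2f(A\cup S)\ge(\frac14-\frac\delta2)f(A\cup S)$. Both $A$ and $S$ are feasible, so $f(A\cup S)\le2\,OPT$. The claim follows.

*(b)* Let $\gamma=f(S)-f(S\setminus G)$. Then $\gamma\le OPT$, and we may assume $\gamma>0$. By subadditivity, $f(R)\ge\gamma$ whenever $G\subseteq R\subseteq S$. Thus $F(x_t\wedge\mathbf 1_S)\ge\gamma$, and induction on (6) yields
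$$F(x_t)\ge(1-\sigma_t^2)\gamma/2-\eta\,OPT.$$
At the last iterate $\sigma_t\le\eta$, which proves the claim. ∎

### A.6. Proof of Theorem 1

There are $n^{O(L/\eta)}$ runs, each of polynomial length. If $O$ is an anchor, the output is optimal. So assume that $|O\setminus P_j|>L$ for all $j\ge0$.

Condition on the event of Lemma 5, and let $Y$ be the largest value of $F$ at an iterate. Lemmas 4(a) and 5(b) give
$$f(O\setminus G)\ge OPT-2Y-4\eta\,OPT\quad\text{for all }G\subseteq O\text{ with }|G|\le L/\eta.\tag{7}$$
For $j\ge1$, apply Lemma 4(b) to $P_j$, and let $R_j$ be the resulting union $O'\cup P'$. The base $P'$ is an anchor, so Lemma 5(a) gives
$$f(R_j)\le4Y+8\eta\,OPT.\tag{8}$$

Choose $j\in[T]$ uniformly, and let $p_e=\Pr[e\in R_j]$. Every non-dummy item outside $O$ has $p_e\le r+\eta$. Also $\sum_{e\in O}(1-p_e)\le L$, so at most $L/\eta$ items of $O$ have $p_e<1-\eta$.

Hence, for $r+\eta<\theta<1-\eta$, the set $\{e:p_e\ge\theta\}$ agrees, apart from dummies, with a set $O\setminus G$ covered by (7). Fact 2 and non-negativity give
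$$\mathbb E_jf(R_j)\ge(1-r-2\eta)^+\,(OPT-2Y-4\eta\,OPT)^+\ge(1-r)(OPT-2Y)-6\eta\,OPT.$$
Combining this with (8), we get $(6-2r)Y\ge(1-r-14\eta)OPT$. Since $6-2r\ge4$,
$$Y\ge\Big(\frac{1-r}{6-2r}-4\eta\Big)OPT.$$
Rounding loses at most $6\eta\,OPT$ by Lemma 3. The failure event of Lemma 5 loses at most $\eta\,OPT$. Finally, $11\eta\le\varepsilon$. ∎

### A.7. Proof of Theorem 2

We have $\tau\le\max_ec_e\le D/K$, and no item is heavy. Thus $W=D$, and each $Q(P_j,\tau)$ is admissible and contains $\mathbf 1_O$.

By Fact 2, some $j$ satisfies $f(O\cup P_j)\ge(1-r-\eta)OPT$. By Lemma 5(a), with probability at least $1-\eta$ some iterate has value at least $(\frac{1-r}4-3\eta)OPT$. Lemma 3 then gives the ratio $\frac{1-r}4-10\eta$. ∎

### A.8. Proof of Theorem 3

There are $n^{O(L)}$ anchors and regions. If $O$ is an anchor, the output is optimal. Otherwise, by Lemma 4(a), one of the admissible regions $Q$ contains $\mathbf 1_O$. Let $U$ be as in A.5.

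Continuous greedy starts at $y_0=\mathbf 1_{Z\setminus U}$. In each of $1/\delta$ steps it adds $\delta v_t$ on the coordinates in $U$, where $v_t\in Q$ maximizes the inner product with the estimated gradient. Monotonicity and Fact 1 give
$$\langle\nabla F(y_t),\mathbf 1_{O\cap U}\rangle\ge F(y_t\vee\mathbf 1_O)-F(y_t)\ge OPT-F(y_t).$$
The accuracy bounds of A.5 apply on this face of the cube. So, with probability at least $1-\eta$, every step satisfies
$$F(y_{t+1})\ge(1-\delta)F(y_t)+\delta(1-\eta)OPT.$$
The final point is the average of the $v_t$ and hence lies in $Q$. Its value is at least $(1-1/e-\eta)OPT$. Lemma 3 gives the ratio $1-1/e-8\eta$. ∎

### A.9. Proof of Theorem 4

Let $q=1-r$. Choose an integer $k$ such that $qk\ge2$ is an integer and $q/k\le r$. For $x=(a,b)\in[0,1]^{2k}$, let
$$g(x)=\sum_{j=1}^ka_j(1-b_j).$$
This is the multilinear extension of the cut function of $k$ disjoint arcs, and it is invariant under permutations of the arcs. The symmetrization $\bar x$ replaces every $a_j$ by the mean $\bar a$ and every $b_j$ by the mean $\bar b$.

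We use Lemmas 3.1 and 3.2 of Vondrák (2013). For every $\varepsilon'>0$, they provide $\xi>0$ and non-negative functions $\hat F,\hat G$ on $[0,1]^{2k}$ with these properties:

- $|\hat F(x)-g(x)|\le\varepsilon'$ and $\hat G(x)=\hat F(\bar x)$ for all $x$.
- $\hat F(x)=\hat G(x)$ whenever $\|x-\bar x\|_2^2\le\xi$.
- For any $2k$ disjoint blocks of equal size, $\hat F(x(S))$ and $\hat G(x(S))$ are submodular in $S$. Here $x(S)$ lists the fraction of each block contained in $S$.

*The instance.* Let $\nu$ be a large integer and set $B=qk\nu$.

- Group 1 has $k\nu$ *useful* items of cost $qk-1$, with quotas $0$ and $k\nu$.
- Group 2 has $k\nu$ *fillers* of cost $0$ and $k^2\nu$ *neutral* items of cost $1$, with $\ell_2=u_2=k\nu$.

Then $n=\Theta(\nu)$ and $D=B$, and every cost is at most $D/\nu\le\kappa D$.

Every feasible set contains at least $rk\nu$ fillers, so the parameter of the instance is at least $r$. Choosing $rk\nu$ fillers and $qk\nu$ neutral items uniformly at random gives marginals $r$ and $q/k\le r$. The parameter is therefore exactly $r$.

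Randomly partition the useful items into $k$ blocks of size $\nu$, corresponding to $a_1,\dots,a_k$. Partition the fillers in the same way, corresponding to $b_1,\dots,b_k$. Let $f_1(S)=\hat F(x(S))$ and $f_0(S)=\hat G(x(S))$. Both ignore neutral items, and $f_0$ does not depend on the partitions.

*The optimum under $f_1$.* Take the first useful block, all fillers outside the first filler block, and $\nu$ neutral items. This set costs exactly $B$, meets the quotas, and has value at least $1-\varepsilon'$.

*Feasible sets under $f_0$.* For a feasible $S$, put $t=k\bar a$ and $s=1-\bar b$. Then $S$ contains $t\nu$ useful items and $sk\nu$ neutral items, so $(qk-1)t+ks\le qk$. By the AM–GM inequality,
$$f_0(S)\le ts+\varepsilon'\le\frac{q^2k}{4(qk-1)}+\varepsilon'.\tag{9}$$

*Indistinguishability.* For a fixed $S$, Hoeffding's inequality for sampling without replacement gives
$$\Pr[f_1(S)\ne f_0(S)]\le4k\,e^{-\nu\xi/k}.$$
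Fix the algorithm's random bits, run it on $f_0$, and count its output as one more query. Suppose it makes at most $e^{\nu\xi/(2k)}$ queries. With probability $1-o(1)$, the function $f_1$ gives the same answers to all of them. In that case the algorithm returns the same set on $f_1$, and the value of that set is bounded by (9).

Averaging over the random bits, there is a choice of partitions on which the expected ratio is at most
$$\frac1{1-\varepsilon'}\Big(\frac{q^2k}{4(qk-1)}+\varepsilon'\Big)+o(1).$$
This is below $q/4+\varepsilon$ once $k$ is large, $\varepsilon'$ is small, and $\nu$ is large. ∎

### A.10. Proof of Theorem 5

Here $O$ is an optimal solution of P.1. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and let $k=\lceil8\eta^{-3}\ln(2/\eta)\rceil$. If the rank is at most $k$, enumerate all bases.

Otherwise, guess the set $G$ of the first $k$ items of $O$ in greedy order. Every $e\in O\setminus G$ satisfies $f(e\mid G)\le f(G)/k$. Contract $G$ and delete all items that violate this inequality. Then $O\setminus G$ is a base of the remaining matroid, and $f'=f(\cdot\mid G)$ has marginals at most $OPT/k$.

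Let $F'$ be the multilinear extension of $f'$. Let $Z'$ be a cheapest base of the remaining matroid, and let $D'=B-c(G)-c(Z')\ge0$.

Run continuous greedy over the base polytope intersected with $\{x:c\cdot x\le B-c(G)\}$. Linear optimization over this polytope takes polynomial time. As in A.8, with probability at least $1-\eta$ we obtain a point $x$ in it with
$$F'(x)\ge(1-1/e)f'(O\setminus G)-\eta\,OPT.$$
Put $y=(1-\eta)x+\eta\mathbf 1_{Z'}$. Monotonicity and Fact 1 give $F'(y)\ge(1-\eta)F'(x)$. Apply swap rounding to $y$ to obtain a base $X$.

The variable $c(X)-c(Z')$ is non-negative and has mean at most $(1-\eta)D'$. By Markov's inequality, $G\cup X$ is feasible with probability at least $\eta$. If $D'=0$, it is always feasible.

If $F'(y)\ge\eta\,OPT$, then Fact 3 gives
$$\Pr[f'(X)\le(1-\eta)F'(y)]\le e^{-\eta^3k/8}\le\eta/2.$$
If $F'(y)<\eta\,OPT$, we use only $f'(X)\ge0$. In both cases, with probability at least $\eta/2$, the base $G\cup X$ is feasible and
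$$f(G\cup X)\ge f(G)+(1-\eta)F'(y)-\eta\,OPT\ge(1-1/e-O(\eta))\,OPT.$$
Repeating the rounding $\lceil(2/\eta)\ln(1/\eta)\rceil$ times raises the success probability to $1-\eta$. Return the best feasible base found over all guesses, or a cheapest base of the original matroid if none is found. ∎
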